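# Learning Dec-POMDPs with Known Observation Model: The Trade-off between Regret and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial guarantees for multi-agent learning under partial observability and coupled dynamics rely on agents sharing their data during training. We determine how much sharing is needed. We consider episodic Dec-POMDPs with unknown transitions, in which every agent has a known, weakly revealing private sensor. Building on the Observation-Aware Spectral (OAS) estimator, we show that agents with no communication and no shared randomness can achieve regret $\widetilde{\mathcal O}(K^{2/3})$ over $K$ episodes. With a total budget of $B$ bits, the optimal regret is
$$\Psi(K,B)=\max\Big\{\sqrt K,\ \min\Big\{K^{2/3},\ \frac{K}{\sqrt{B+1}}\Big\}\Big\},$$
up to factors polynomial in the model parameters and in $\log K$. The lower bound holds for two agents and 27 states. In particular, the centralized $\sqrt K$ rate requires nearly linear communication. If transition probabilities are bounded away from zero, however, that rate is attained with no communication.

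## 1 Introduction

In a Decentralized Partially Observable MDP (Dec-POMDP), several agents control one hidden system and share a reward, but each acts on its own observations (Bernstein et al., 2002). The usual way to learn such a system is to centralize training: one learner collects everybody's observations and hands out the policies. For revealing sensors, this gives $\widetilde{\mathcal O}(\sqrt K)$ regret (Liu et al., 2022a,b).

These results leave a basic question open. *Can the agents learn efficiently on their own, and how much must they communicate to match a centralized learner?* There are two obstacles. No agent sees the joint action, so it cannot attribute what it observes to a row of the transition model. Moreover, agents with slightly different estimates may select incompatible joint policies.

We answer the question when the sensors are known and each is revealing. Our starting point is the OAS estimator of Russo, Metelli and Restelli (2024), designed for a single agent in the average-reward setting. It recovers the law of two consecutive hidden states by inverting a Kronecker product of observation matrices, even when the data come from a policy with memory. With several agents, this lets each one measure the *same* hidden quantity through its own sensor. The unknown dynamics then become a broadcast channel. The channel may be weak, but it is weak only when the choice of policy matters little.

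**Contributions.**

- We give an algorithm without communication that has regret $\widetilde{\mathcal O}(K^{2/3})$. It also finds $\varepsilon$-optimal policies, and $\varepsilon$-Nash equilibria of general-sum games, in $\widetilde{\mathcal O}(\varepsilon^{-2})$ episodes (Theorem 6.1, Corollary 6.2).
- We prove that $\Psi(K,B)$ is the optimal regret with $B$ bits (Theorems 6.3 and 7.1). The lower bound is the main technical result. It accounts for everything the agents can signal through the environment.
- Under a minimum transition probability, we obtain $\widetilde{\mathcal O}(\sqrt K)$ regret without communication (Theorem 6.4).

## 2 Related Works

**Partially Observable Games.** The closest work is Liu et al. (2022b), who learn equilibria of weakly revealing games from pooled trajectories. Liu and Zhang (2023) obtain quasi-polynomial guarantees when agents share information during play. Jordan and Kamgarpour (2026) study independent learning in potential games with decoupled dynamics. We know of no earlier polynomial guarantee for coupled dynamics and private noisy observations without sharing, and of no communication lower bound for this problem. Appendix A gives a comparison.

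**Limited Communication.** When agents face separate copies of a bandit or an MDP, polylogarithmic communication suffices for $\sqrt K$ regret (Wang et al., 2020; Zheng et al., 2024). Our lower bound shows that this fails when they see different parts of one trajectory. Signalling through actions is a known device in multi-player bandits (Boursier and Perchet, 2019). Our search for a channel follows the way Huang et al. (2022) agree on a good arm.

**Lower Bounds.** Chen et al. (2023) prove a $K^{2/3}$ bound for one agent in multi-step revealing POMDPs, by hiding a lock in a rarely entered branch. We borrow that device, although our instances are single-step revealing and easy for a centralized learner. We combine it with a two-prover consistency test in the style of Håstad (2001). Our information bound adapts the argument of Hadar et al. (2019) on estimating correlations to sources that depend on the interaction.

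## 3 Preliminaries

**Dec-POMDP.** There are $m$ agents, a horizon $H$ and a state space $\mathcal S$ of size $S$. Agent $i$ has $A_i$ actions and $O_i$ observations, and we write $A=\prod_iA_i$ and $O=\prod_iO_i$. An episode starts from $s_1\sim\mu$. At step $h$, a joint observation $o_h\sim\mathbb O_h(\cdot|s_h)$ is drawn, and agent $i$ sees only $o_{i,h}$. The agents then choose a joint action $a_h$, and $s_{h+1}\sim\mathbb T_h(\cdot|s_h,a_h)$ if $h<H$. The marginal sensor of agent $i$ is the $O_i\times S$ matrix $\mathbb O_{i,h}$.

The team earns $r_h(s_h)\in[0,1]$. Taking conditional means covers rewards that are functions of the observations. The agents receive no feedback other than their observations.

**Policies and State Distributions.** A joint policy $\pi$ gives each agent a map from its own observation history to its actions. Let $\mathcal P$ be the finite set of joint policies, and let $d_h^\pi$ be the law of $s_h$. The value of $\pi$ is $V(\pi)=\sum_h\langle r_h,d_h^\pi\rangle$, and $V^*=\max_{\pi\in\mathcal P}V(\pi)$.

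## 4 Problem Formulation

The agents know $\mathbb O$, $r$ and $\mu$, but not $\mathbb T$. An unknown $\mu$ can be absorbed into an extra first step.

**Assumption 4.1 (Individually Revealing Sensors).** For all $i$ and $h$, $\sigma_S(\mathbb O_{i,h})\ge\alpha>0$.

Necessarily $\alpha\le1$. It would not be enough to impose the condition on the joint sensor. If one agent sees the state, while another sees nothing and must choose between two unknown arms, regret without communication is linear.

**Communication.** In a *$B$-bit algorithm*, agents write at most $B$ bits in total on a public board, between episodes. The board and the episode number determine who writes next and when play resumes. Each agent chooses its bits, and its part of the policy $\pi^k$ of episode $k$, from the board and its own past observations. Our algorithms use no shared randomness. Our lower bound allows both shared and private randomness.

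**Learning Objective.** The regret after $K$ episodes is
$$\mathcal R_K=\sum_{k=1}^K\big(V^*-V(\pi^k)\big).$$
Planning in a known Dec-POMDP is NEXP-hard (Bernstein et al., 2002), and we do not restrict computation. All agents break ties by the same rule. The notation $\widetilde{\mathcal O}$ hides logarithms, and $\mathrm{poly}$ denotes a polynomial in $m,S,A,O,H,1/\alpha$ and $\log(K/\delta)$.

## 5 OAS Estimation without Communication

A *block* is a run of $n$ episodes under one joint policy, with both $n$ and the policy fixed beforehand. From a block, agent $i$ forms the empirical laws $\widehat p_h$ of $o_{i,h}$ and $\widehat p_{h,h+1}$ of $(o_{i,h},o_{i,h+1})$. It then computes
$$\widehat d_h=\mathbb O_{i,h}^\dagger\,\widehat p_h,\qquad \widehat J_h=(\mathbb O_{i,h}\otimes\mathbb O_{i,h+1})^\dagger\,\widehat p_{h,h+1}.$$
The second formula is the OAS estimator. Set
$$\kappa=\alpha^{-2}\Big(1+\sqrt{\log(2mHK/\delta)}\Big),\qquad \xi_n=\kappa/\sqrt n .$$

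**Proposition 5.1.** *Fix a block with policy $\pi$, an agent and a step $h$. Each of the following holds with probability at least $1-\delta/(2mHK)$.*

1. *$\|\widehat d_h-d_h^\pi\|_2\le\xi_n$.*
2. *If $\pi$ plays a fixed joint action $a$ at step $h$, then $\|\widehat J_h-J\|_2\le\xi_n$, where $J(s,s')=d_h^\pi(s)\,\mathbb T_h(s'|s,a)$.*

The *good event* is that these bounds hold for all agents, steps and completed blocks. In our algorithms the agents agree on the sequence of blocks until a bound first fails. There are at most $K$ blocks, so the good event has probability at least $1-\delta$.

### 5.1 Signalling through the Dynamics

Fix a default joint action $a^0$. The *probe* $(h,a)$ is the policy that plays $a$ at step $h$ and $a^0$ elsewhere. Let $J_{h,a}$ be the law of $(s_h,s_{h+1})$ under this probe, and let $a^{-i}$ be $a$ with coordinate $i$ reset to its default.

A *link* is a triple $(i,h,a)$ with $h<H$. Its *strength* is $\|J_{h,a}-J_{h,a^{-i}}\|_2$. Let $\Lambda$ be the largest strength of a link, and put $G=mS^{3/2}H^2$.

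**Lemma 5.2.** *For all $\pi,\pi'\in\mathcal P$, $|V(\pi)-V(\pi')|\le G\Lambda$.*

Pairs of states are essential here. An action that flips a uniform hidden bit changes no single-state law under a probe, yet it can matter greatly to a policy that reacts to observations.

> **Algorithm 1: Link Search.** For $n=1,2,4,\dots$ and each link $(i,h,a)$, in a fixed order:
>
> 1. Run a block of length $n$ with probe $(h,a^{-i})$, then one with probe $(h,a)$. Each agent computes its own estimates $\widehat J^{(1)}$ and $\widehat J^{(2)}$.
> 2. Run a third block of length $n$, in which the other agents follow probe $(h,a)$. Agent $i$ follows it too if its own estimates satisfy $\|\widehat J^{(2)}-\widehat J^{(1)}\|_2>6\xi_n$. Otherwise it plays its default action.
> 3. Each agent declares the link *open* if $\|\widehat J^{(3)}-\widehat J^{(1)}\|_2>2\xi_n$. In that case the search ends, and agent $i$ is the *leader*.

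Once a link is open, the leader sends a bit by repeating the third block, using $a_i$ for 1 and its default action for 0. The others decode with the test in step 3.

**Lemma 5.3.** *On the good event, all agents make the same declarations and decode every bit correctly. The search and the transmission of $b$ bits together contribute regret at most*
$$12\,G\kappa\sqrt{(6mAH+b)K}.$$

**Remark (No Dependency on the Strength).** A bit takes about $\Lambda^{-2}$ episodes, each with regret of order $\Lambda$. Its cost is therefore of order $\min\{\Lambda^{-1},\Lambda K\}\le\sqrt K$.

### 5.2 Building a Common Model

The leader now estimates the model from its own observations, one layer at a time, as in policy-cover methods (Du et al., 2019; Golowich et al., 2022). Rows of $\widehat{\mathbb T}$ may be zero. We write $\widehat d_h^{\,\pi}$ and $\widehat V$ for the resulting state measures and values.

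> **Algorithm 2: Layered OAS.** Given $n$, put $\zeta=2\sqrt S\,\xi_n$. For $h=1,\dots,H-1$ and each state $s$:
>
> 1. All agents compute $\pi_{h,s}\in\arg\max_{\pi\in\mathcal P}\widehat d_h^{\,\pi}(s)$.
> 2. For each $a$, they run a block of length $n$ that follows $\pi_{h,s}$ but plays $a$ at step $h$.
> 3. The leader clips row $s$ of $\widehat J_h$ to $[0,1]$, rounds it to multiples of $1/(Sn)$, and sends the result $y_{s,a}$.
> 4. If $\min_a\|y_{s,a}\|_1\ge(2SH+1)\zeta$, the state is *kept*, and $\widehat{\mathbb T}_h(\cdot|s,a)=y_{s,a}/\|y_{s,a}\|_1$. Otherwise it is *dropped*, and its rows are zero.

**Lemma 5.4.** *Algorithm 2 uses at most $SAHn$ exploration episodes and sends $\widetilde{\mathcal O}(S^2AH)$ bits. On the good event, for every policy and every reward function,*
$$|\widehat V(\pi)-V(\pi)|\le 32\,S^{5/2}H^3\,\xi_n .$$

## 6 Silent-OAS Algorithm

Silent-OAS runs Algorithm 1, then Algorithm 2 with $n=\lceil(S^{3/2}H\kappa K/A)^{2/3}\rceil$, and then plays a maximizer of $\widehat V$. It stops after $K$ episodes, whatever stage it has reached. It never uses the board.

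**Theorem 6.1.** *Under Assumption 4.1, with probability at least $1-\delta$, Silent-OAS has regret*
$$\mathcal R_K\le\widetilde{\mathcal O}\left(\frac{S^2A^{1/3}H^{8/3}}{\alpha^{4/3}}K^{2/3}+\frac{m^{3/2}(SH)^{5/2}}{\alpha^2}\sqrt{AK}\right).$$

Lemmas 5.2 and 5.4 hold for all rewards simultaneously. They therefore apply also to general-sum games in which all players follow the procedure.

**Corollary 6.2.** *Under Assumption 4.1, with probability at least $1-\delta$, agents without communication agree on an $\varepsilon$-optimal joint policy after $\widetilde{\mathcal O}(\mathrm{poly}/\varepsilon^2)$ episodes. If they have different, commonly known reward functions, the same holds for an $\varepsilon$-Nash equilibrium.*

With a large budget, the agents can instead pool their observations until the budget runs out, and then replay the policies used so far.

**Theorem 6.3.** *Under Assumption 4.1, for every $B\ge0$ there is a $B$-bit algorithm with $\mathcal R_K\le\mathrm{poly}\cdot\Psi(K,B)$ with probability at least $1-\delta$.*

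Russo et al. (2024) also assume a minimum transition probability. Under that assumption, the $\sqrt K$ rate needs no communication.

**Theorem 6.4.** *Suppose that Assumption 4.1 holds and that all entries of $\mu$ and $\mathbb T$ are at least a known $p_{\min}>0$. Then there is a $0$-bit algorithm with $\mathcal R_K\le\mathrm{poly}\cdot\sqrt K/p_{\min}$ with probability at least $1-\delta$.*

The proof uses the principle of Le Cam's one-step estimator. A pilot estimate of accuracy $K^{-1/4}$ makes the value linear in the unknown parameters, up to an error of order $K^{-1/2}$. The leader can then run a linear bandit algorithm without seeing the joint actions.

## 7 Lower Bound

**Theorem 7.1.** *There are absolute constants $c,K_0>0$ with the following property. For all $K\ge K_0$ and $B\ge0$, there is a family of Dec-POMDPs that differ only in $\mathbb T$ and satisfy Assumption 4.1, with*
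$$m=2,\quad S=27,\quad A_i=4,\quad O_i=108,\quad H=\lceil\log_2K\rceil+2,\quad \alpha=\frac1{108H}.$$
*On some member of the family, any given $B$-bit algorithm has*
$$\mathbb E\,\mathcal R_K\ge c\,\min\Big\{\frac{K^{2/3}}{H^{1/3}},\ \frac K{\sqrt{B+1}}\Big\}.$$

Two-armed bandits give the usual $\Omega(\sqrt K)$ bound for every $B$. All parameters above are $\mathcal O(\log K)$, so Theorem 6.3 is tight up to $\mathrm{poly}$ factors. In particular, regret $\mathrm{poly}\cdot\sqrt K$ requires $B\ge K/\mathrm{poly}$.

**The Construction.** Let $\ell=H-2$ and $\lambda\in(0,1/6]$. Actions and *questions* are pairs $q=(q^0,q^1)\in\{\pm1\}^2$. The family consists of a model $\mathcal Q_\theta$ for each $\theta\in\{0,1\}^\ell$, and a null model $\mathcal Q_\varnothing$. Put $\theta_{\ell+1}=0$. Each episode starts in one of three branches and stays there.

- **Test, with probability $1/2$.** The state is $(q_1,q_2,z)$, where $q_2=\pm q_1$ and $z\in\{1,-1,0\}$. At each step, the question pair is drawn uniformly among the 8 possibilities. Initially $z=1$. At a step $h\le\ell$, $z$ is multiplied by $q_1^0q_2^0$ if both agents play their own question, and is set to 0 otherwise. At step $\ell+1$, $z$ is multiplied by $a_1^0a_2^0$.
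- **Idle, with probability $(1-\lambda)/2$.** This is a single state.
- **Lock, with probability $\lambda/2$.** The state is $z\in\{\pm1\}$, initially 1. In $\mathcal Q_\theta$, step $h\le\ell+1$ multiplies $z$ by $a_1^{\theta_h}a_2^{\theta_h}$. In $\mathcal Q_\varnothing$, it multiplies $z$ by a fresh uniform sign.

The only reward is 1 at step $H$, in test and lock states with $z=1$. We call the coordinate $a_i^0$ played at step $\ell+1$ the *answer* of agent $i$.

Agent $i$ observes $(q_i,w)$. Outside the test branch, $q_1$ and $q_2$ are independent uniform sensor noise. The *label* $w\in\mathcal S$ is the same for both agents. Using independent coins, it is set to the true state with probability $\gamma=1/(54H)$, and is uniform otherwise.

**Why the Family Is Hard.** To pass the test, the agents must repeat their questions and follow the same answering rule. Any attempt to signal through the test branch makes them fail. To win in the lock, their rule must be the parity selected by $\theta$, which is one of $2^\ell\ge K$ orthogonal candidates. Pooled data reveal $\theta$ through a correlation of size about $\lambda$, but detecting it takes about $\lambda^{-2}$ bits or deviations. The alternative is regret $\lambda K$.

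**Remark (Scope).** The bound survives when both agents see the reward: pay 1 whenever the last label names a rewarded state, which multiplies all regrets by $\gamma$. Some growth of the model with $K$ is necessary. For fixed sizes, the elimination procedure in the proof of Theorem 6.4, with one indicator feature per policy, gives $\widetilde{\mathcal O}(\sqrt K)$ regret with a constant depending on $|\mathcal P|$.

## 8 Conclusions and Future Works

With known, individually revealing sensors, polynomial sample complexity does not require centralized training. Regret behaves differently. The optimal exponent is $2/3$ up to about $K^{2/3}$ bits, and reaches $1/2$ only at about $K$ bits. We have not optimized the polynomial factors.

**Unknown Sensors.** Theorem 7.1 applies there as well, but our algorithms need the joint sensor in order to plan.

**Jointly Revealing Sensors.** The optimal trade-off remains open when the state is revealed only by combining observations.

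## A Comparison with Related Works

| Work | Setting | Information exchanged | Guarantee |
|---|---|---|---|
| Liu et al. (2022b) | Unknown, jointly revealing sensors | All trajectories | $\sqrt K$ equilibrium regret |
| Liu and Zhang (2023) | Jointly observable sensors | Shared during play | Quasi-polynomial complexity |
| Jordan and Kamgarpour (2026) | Potential games, decoupled dynamics | None | Approximate Nash equilibria |
| This paper | Known, individually revealing sensors, arbitrary dynamics | $B\ge0$ bits | Team regret $\Psi(K,B)$ and a matching lower bound |

Our sensor assumption is stronger than that of Liu et al. (2022b). As Section 4 explains, theirs cannot suffice without communication.

## B Proofs for Section 5

For a policy and a possibly substochastic model $\mathbb T$, let $P_h$ be the induced measure on $(s_{1:h},o_{1:h-1})$. Define $P_h'$ likewise for $\mathbb T'$. The identity $P\mathbb T-P'\mathbb T'=(P-P')\mathbb T+P'(\mathbb T-\mathbb T')$ gives
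$$\|P_{h+1}-P'_{h+1}\|_1\le\|P_h-P'_h\|_1+\sum_sP'_h(s_h=s)\max_a\|\mathbb T_h(\cdot|s,a)-\mathbb T'_h(\cdot|s,a)\|_1. \tag{1}$$

### B.1 Proof of Proposition 5.1

The law of $o_{i,h}$ is $\mathbb O_{i,h}d_h^\pi$. If the action at step $h$ is fixed, then $s_{h+1}$ is independent of $o_h$ given $s_h$. The pair of observations therefore has law $(\mathbb O_{i,h}\otimes\mathbb O_{i,h+1})J$. Both matrices have full column rank, and their pseudoinverses have norm at most $\alpha^{-2}$.

The empirical law of $n$ independent samples has expected Euclidean error at most $n^{-1/2}$. Changing one sample moves it by at most $\sqrt2/n$. By McDiarmid's inequality, the error exceeds $(1+t)/\sqrt n$ with probability at most $e^{-t^2}$. ∎

### B.2 Proof of Lemma 5.2

Let $\mathbb T'_h(\cdot|s,a)=\mathbb T_h(\cdot|s,a^0)$. In this model, all policies have the same state laws $d_h^0$ and the same value. Resetting the coordinates of $a$ one at a time gives $\|J_{h,a}-J_{h,a^0}\|_2\le m\Lambda$. Hence
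$$d_h^0(s)\,\|\mathbb T_h(\cdot|s,a)-\mathbb T'_h(\cdot|s,a)\|_1\le\sqrt S\,m\Lambda .$$
By (1), the two trajectory laws differ by at most $HS^{3/2}m\Lambda$ in $\ell_1$. Returns lie in $[0,H]$, so every $V(\pi)$ is within $G\Lambda/2$ of the common value. ∎

### B.3 Proof of Lemma 5.3

If agent $i$ plays its default action in the third block, the first and third blocks have the same law. Every agent then measures a difference of at most $2\xi_n$. If agent $i$ signals, the true strength exceeds $4\xi_n$, so every agent measures more than $2\xi_n$. The same argument applies to each later bit.

A link of strength greater than $8\xi_n$ opens when it is tried. Let $n$ be the last block length that the search starts. If $n\ge2$, no link opened at length $n/2$, so $\Lambda\le8\xi_{n/2}\le12\kappa/\sqrt n$. The final bound also holds for $n=1$, since $\Lambda\le\sqrt2$.

The number of episodes spent on the search and the messages is at most
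$$\min\{K,(6mAH+b)n\}\le\sqrt{(6mAH+b)nK}.$$
By Lemma 5.2, each of them costs at most $G\Lambda$. ∎

### B.4 Proof of Lemma 5.4

The counts of episodes and bits are immediate. Fix $h$, and write $d_s=d_h^{\pi_{h,s}}(s)$. On the good event,
$$\|y_{s,a}-d_s\mathbb T_h(\cdot|s,a)\|_1\le\sqrt S\,\xi_n+1/n\le\zeta .$$
A kept state therefore has $d_s\ge2SH\zeta$, and its normalized rows have $\ell_1$ error at most $2\zeta/d_s$. A dropped state has $d_s\le(2SH+2)\zeta$.

Let $\mathbb T^\circ$ be $\mathbb T$ with the dropped rows set to zero, and let $\delta_h=\max_\pi\|P_h^\circ-\widehat P_h\|_1$. Since $P_h^\circ\le P_h$ pointwise, the choice of $\pi_{h,s}$ gives $\widehat d_h^{\,\pi}(s)\le d_s+\delta_h$ for every $\pi$. By (1),
$$\delta_{h+1}\le\delta_h+\sum_{s\text{ kept}}(d_s+\delta_h)\frac{2\zeta}{d_s}\le\Big(1+\frac1H\Big)\delta_h+2S\zeta .$$
As $\delta_1=0$, we get $\delta_h\le4SH\zeta$.

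Under $\mathbb T^\circ$, any policy reaches a given dropped state with probability at most $d_s+2\delta_h\le12SH\zeta$. The total mass lost by $\mathbb T^\circ$ is thus at most $12S^2H^2\zeta$. It follows that $\|\widehat d_h^{\,\pi}-d_h^\pi\|_1\le16S^2H^2\zeta$. Summing over $h$ proves the claim. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 6.1 and Corollary 6.2

Work on the good event. Exploration costs at most $H\min\{K,SAHn\}$. By Lemma 5.4, the final policy costs at most $64S^{5/2}H^3\kappa K/\sqrt n$. Lemma 5.3, with $b=\widetilde{\mathcal O}(S^2AH)$, bounds the rest. Substituting $n$ proves the theorem.

For the corollary, end the link search after the first block length $n_0$ with $8G\xi_{n_0}\le\varepsilon$. If no link has opened, then $G\Lambda\le\varepsilon$. By Lemma 5.2, the default policy is both $\varepsilon$-optimal and an $\varepsilon$-Nash equilibrium.

Otherwise, run Algorithm 2 with $n$ chosen so that the error in Lemma 5.4 is at most $\varepsilon/2$. All agents then hold the same finite game over deterministic policies, with all payoffs accurate to $\varepsilon/2$. They select the same maximizer, or the same mixed Nash equilibrium. The number of episodes is at most $(6mAH+b)n_0+SAHn$. ∎

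### C.2 Proof of Theorem 6.3

We first verify that optimistic maximum likelihood (Liu et al., 2022a) keeps its $\sqrt n$ regret when restricted to $\mathcal P$. Let $P^\pi_{\mathbb T}$ be the law of the joint observation sequence.

We use the following likelihood bound from that paper. Consider $n$ episodes with adaptively chosen policies, and let $\mathcal C_k$ be the set of models whose log-likelihood on the first $k-1$ episodes is within $\beta$ of the maximum. For a suitable
$$\beta=\mathcal O\big(H(S^2A+SO)\log(nSAOH)+\log(n/\delta)\big),$$
with probability at least $1-\delta$, for all $k\le n$,
$$\mathbb T\in\mathcal C_k\qquad\text{and}\qquad\sum_{j<k}\|P^{\pi^j}_{\widetilde{\mathbb T}}-P^{\pi^j}_{\mathbb T}\|_1^2=\mathcal O(\beta)\quad\text{for all }\widetilde{\mathbb T}\in\mathcal C_k. \tag{2}$$
The learner picks $(\pi^k,\mathbb T^k)\in\mathcal P\times\mathcal C_k$ with the largest value.

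Let $D=S^2AH$, and define a seminorm on $\mathbb R^D$ by $N_\pi(\Delta)=\sum_{h<H}n_h$, where
$$n_h=\sum_{o_{1:h}}\Big\|\sum_s\Pr\nolimits^\pi_{\mathbb T}(s_h=s,o_{1:h})\,\Delta_h(\cdot|s,a_h)\Big\|_1 .$$
Take $\Delta=\widetilde{\mathbb T}-\mathbb T$, and let $E_h$ be the $\ell_1$ distance between the two laws of $(s_h,o_{1:h-1})$. The forward recursion and the triangle inequality give $E_{h+1}\le E_h+n_h$ and $n_h\le E_h+E_{h+1}$. Assumption 4.1 gives $\|x\|_1\le(\sqrt S/\alpha)\|\mathbb O_hx\|_1$, which bounds $E_h$ by the distance between observation laws. Therefore
$$|V_{\widetilde{\mathbb T}}(\pi)-V(\pi)|\le H\,N_\pi(\Delta),\qquad N_\pi(\Delta)\le\frac{2H\sqrt S}{\alpha}\|P^\pi_{\widetilde{\mathbb T}}-P^\pi_{\mathbb T}\|_1. \tag{3}$$

By John's theorem, there are matrices $M_k\succeq0$ with $x^\top M_kx\le N_{\pi^k}(x)^2\le D\,x^\top M_kx$. Since $N_\pi(x)\le\|x\|_1$, we have $M_k\preceq DI$. Put $\Sigma_k=DI+\sum_{j\le k}M_j$ and $\Delta^k=\mathbb T^k-\mathbb T$. By (2) and (3), $(\Delta^k)^\top\Sigma_k\Delta^k\le\beta'$ for some $\beta'=\mathrm{poly}$. Hence
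$$\sum_{k\le n}N_{\pi^k}(\Delta^k)^2\le D\beta'\sum_{k\le n}\operatorname{tr}(\Sigma_k^{-1}M_k)\le D\beta'\log\frac{\det\Sigma_n}{\det\Sigma_0}\le D^2\beta'\log(1+n).$$
Optimism, (3) and Cauchy–Schwarz give regret $\mathrm{poly}\cdot\sqrt n$.

Pooling one episode takes $b_0=H\sum_i\lceil\log_2(O_i+1)\rceil$ bits. Run this learner for $n=\min\{K,\lfloor B/b_0\rfloor\}$ episodes, and then replay $\pi^1,\dots,\pi^n$ cyclically. The regret is at most $\mathrm{poly}\cdot K/\sqrt n$. If $n=0$, use the trivial bound $HK$. In both cases the regret is at most $\mathrm{poly}\cdot\max\{\sqrt K,K/\sqrt{B+1}\}$. Use this algorithm when $B+1\ge K^{2/3}$, and Silent-OAS otherwise. ∎

### C.3 Proof of Theorem 6.4

Elect a leader with Algorithm 1. Run each probe for $n=\lceil\sqrt K/p_{\min}\rceil$ episodes. The leader sends all rows of its estimates, clipped and rounded as in Algorithm 2. Normalize them, replacing zero rows by the uniform law. Every state has probability at least $p_{\min}$, so all rows of the resulting $\widehat{\mathbb T}$ have $\ell_1$ error at most $\omega=4\sqrt S\,\xi_n/p_{\min}$.

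Consider the value of $\pi$ along the segment from $\widehat{\mathbb T}$ to $\mathbb T$. Its second derivative is a sum of at most $H^2$ terms. In each term, two kernels are replaced by differences and the others are stochastic, so the term is at most $H\omega^2$ in absolute value. With the commonly known features $\varphi(\pi)=(V_{\widehat{\mathbb T}}(\pi),\nabla V_{\widehat{\mathbb T}}(\pi))$, of dimension at most $D=S^2AH+1$, we get
$$\big|V(\pi)-\langle\varphi(\pi),(1,\mathbb T-\widehat{\mathbb T})\rangle\big|\le\nu:=H^3\omega^2 .$$

Now use phased elimination (Lattimore et al., 2020), starting from $\mathcal P$. In phase $j\ge0$, choose a barycentric spanner of the surviving features (Awerbuch and Kleinberg, 2008). This is a set of at most $D$ surviving policies whose features generate all the others with coefficients in $[-1,1]$. Play each for $2^j$ episodes.

The leader sends its estimates $\sum_h\langle r_h,\widehat d_h\rangle$, clipped to $[0,H]$ and rounded to multiples of $2^{-j}$. Linear combinations of these numbers estimate every surviving value to within
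$$w_j=2DH\sqrt S\,\kappa\,2^{-j/2}+(D+1)\nu .$$
Discard the policies whose estimate is more than $2w_j$ below the best. An optimal policy survives, and all survivors are $4w_j$-optimal.

The phases cost $\widetilde{\mathcal O}(DH+D^{3/2}H\sqrt S\kappa\sqrt K+D\nu K)$, and the probes cost at most $AH^2n$. Only $\widetilde{\mathcal O}(D)$ bits are sent. Lemma 5.3 and the choice of $n$ finish the proof. ∎

## D Proof of Theorem 7.1

Throughout, $C$ denotes an absolute constant. Choose
$$\lambda=c_0\min\{(HK)^{-1/3},(B+1)^{-1/2}\},$$
where $c_0$ is a small absolute constant. Suppose, for a contradiction, that a $B$-bit algorithm has expected regret at most $R=\lambda K/60$ on every member of the family.

**Step 1: Basic properties.** The label matrix $\gamma I+(1-\gamma)\mathbf 1\mathbf 1^\top/27$ has least singular value $\gamma$. Summing out the four possible questions increases Euclidean norms by at most a factor 2. So Assumption 4.1 holds with $\alpha=\gamma/2$.

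The probabilities of a label under two states differ by a factor of at most $1+27\gamma/(1-\gamma)\le1+1/H$. Consequently:

> **(L)** The probabilities of a label sequence under any two state trajectories differ by a factor of at most $e$.

Suppose that each agent repeats its questions and answers $\prod_{h\le\ell}q_{i,h}^{\theta_h}$. Then every test ends with $z=1$, and so does every lock of $\mathcal Q_\theta$. Thus the regret of an episode in $\mathcal Q_\varnothing$ equals the probability of a failed test. In $\mathcal Q_\theta$, it is at least the probability of a lock ending with $z=-1$.

**Step 2: The null experiment.** Let $Q$ be the law of a run in $\mathcal Q_\varnothing$, generated from independent variables $X,Y,\Xi$ as follows.

- $X_k$ and $Y_k$ are the uniform question sequences shown to the two agents if episode $k$ is not a test.
- $\Xi$ contains all random seeds of the algorithm. For each episode, it also contains whether the episode is a test, the test questions, the coins producing the test labels, and the label sequence $W_k$ to be shown if the episode is not a test.

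This is possible because, outside tests, the labels in $\mathcal Q_\varnothing$ do not depend on questions or actions. Let $p_*$ be the label law in the idle branch. Let $p_\sigma$ be the label law in a lock whose successive multipliers are $\sigma\in\{\pm1\}^{\ell+1}$. Then $W_k$ has law $\bar p=(1-\lambda)p_*+\lambda\,\mathbb E_\sigma p_\sigma$, with $\sigma$ uniform. Let $\mathcal F_k$ be generated by the seeds and the variables of the first $k$ episodes.

For a question sequence $x=(q_h)_{h\le H}$, put
$$c(x)=(q_h^0q_h^1)_{h\le H},\qquad \operatorname{sg}(x)=\prod_{h\le\ell}q_h^0 .$$
In a test, the two sequences share a uniform value of $c$. Given that value, they are independent and uniform.

Define the *response* $\rho_i(x,w)$ of agent $i$'s current policy to the observations $(x,w)$. It is $\bot$ if the agent fails to repeat one of its first $\ell$ questions. Otherwise it is its answer times $\operatorname{sg}(x)$. A test is passed exactly when $\rho_1=\rho_2\ne\bot$.

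**Step 3: A public transcript.** We build a transcript for the analysis only. It contains the bits on the board and two reports after each episode.

Let $\Pi_k$ consist of the seeds, the part of $\Xi$ belonging to episodes before $k$, and the transcript up to the start of episode $k$. Define $F_{i,k}(c,w)$ as the more likely of the values $\pm1$ of $\rho_i(x,w)$. Here the policy has its law under $Q(\cdot|\Pi_k)$, $x$ is independent and uniform subject to $c(x)=c$, and ties go to $+1$. This function does not depend on the last label.

After episode $k$, agent $i$ reports 0 if its actual observations satisfy $\rho_i(x,w)=F_{i,k}(c(x),w)$. Otherwise it *deviates*, and reports 1 followed by all its actions in that episode.

We claim that, for fixed $\Xi$, the transcript up to any point between episodes determines the labels shown so far, and that its level sets in $(X,Y)$ are rectangles. This follows by induction.

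- A bit on the board, or a report after a non-test episode, depends only on $\Xi$, the earlier transcript and one of $X,Y$.
- In a test, $\Xi$ and the two reports determine the first $\ell$ actions, hence the first $\ell+1$ labels, hence the answers and the last label. A given pair of reports occurs exactly when each agent, shown its questions and those labels, would produce its own report. This is one condition on $X$ and one on $Y$.

In particular, under $Q$ the two agents' policies in episode $k$ are independent given $\Pi_k$.

**Step 4: Deviations are rare.** Condition on $\Pi_k$. Let $\beta_i$ be the probability that $\rho_i(x,w)\ne F_{i,k}(c(x),w)$, when $x$ is uniform and $w\sim\bar p$ is independent.

Consider a test whose labels are drawn in this independent way. Given $(c,w)$, the two responses are independent. If $f_i^\pm$ is the conditional probability that $\rho_i=\pm1$, the test is passed with probability
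$$f_1^+f_2^++f_1^-f_2^-\le\max\{f_i^+,f_i^-\}\qquad(i=1,2).$$
So this test fails with probability at least $\beta_i$.

By (L), the real episode has conditional regret at least $\beta_i/(2e)$, while agent $i$ deviates with probability at most $e\beta_i$. Let $D_k$ indicate that some agent deviates in episode $k$. Summing over agents and episodes gives
$$\mathbb E_Q\sum_kD_k\le4e^2R\le30R .$$

**Step 5: Choosing $\theta$ and stopping.** Put
$$\chi_\theta(c)=\prod_{h\le\ell:\,\theta_h=1}c_h,\qquad \widehat F_{i,k}=\mathbb E_c\big[F_{i,k}(c,W_k)\chi_\theta(c)\big],$$
with $c$ uniform. The functions $\chi_\theta$ are orthonormal, so $\sum_\theta\widehat F_{i,k}^2\le1$. Since $2^\ell\ge K$, we can fix $\theta$ such that
$$N_k=\sum_{j\le k}\big(D_j+\widehat F_{1,j}^2+\widehat F_{2,j}^2\big)\qquad\text{satisfies}\qquad\mathbb E_QN_K\le30R+2 .$$

Let $U=300R+20=5\lambda K+20$. Let $\tau$ be the first $k$ with $N_k>U$, or $K$ if there is none. Then $N_\tau\le U+3$. By Markov's inequality, the event $\mathcal E=\{N_\tau\le U\}$ has $Q(\mathcal E)\ge0.9$. On $\mathcal E$ we have $\tau=K$.

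Let $M$ be the transcript cut after episode $\tau$, and put $\Pi=(\Xi,M)$. Both $\tau$ and $\mathcal E$ are determined by $\Pi$. For fixed $\Xi$, the level sets of $M$ are still rectangles. Moreover, $M$ is specified by the board and by the indices and reports of at most $U+3$ episodes. It therefore takes at most $e^L$ values, with $L\le C(B+UH)$.

**Step 6: Changing the measure.** In $\mathcal Q_\theta$, condition on the past, on a non-test episode and on its questions. A label sequence $w$ then has probability $(1-\lambda)p_*(w)+\lambda p_\sigma(w)$, where $\sigma_h=a_{1,h}^{\theta_h}a_{2,h}^{\theta_h}$ is computed from the actions taken on seeing $w$. Its likelihood ratio to $Q$ is $1+\phi_w(\sigma)$, where
$$\phi_w(\sigma)=\lambda\,\frac{p_\sigma(w)-\mathbb E_{\sigma'}p_{\sigma'}(w)}{\bar p(w)} .$$
By (L), $|\phi_w|\le\eta:=3\lambda$. Also, $\phi_w$ has mean zero under uniform $\sigma$.

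Let $g_k=\phi_{W_k}(\sigma)$ in non-test episodes with $k\le\tau$, and $g_k=0$ otherwise. These are $Q$-martingale differences. The measure $P=\prod_k(1+g_k)\cdot Q$ agrees with the run in $\mathcal Q_\theta$ up to episode $\tau$.

We can write $g_k=g_k^\Pi(X_k,Y_k)$. To define $g_k^\Pi$ on all pairs of question sequences, give a deviating agent its reported actions. Let an agent that reported 0, on questions $x$, repeat them and answer $F_{i,k}(c(x),W_k)\operatorname{sg}(x)$. If neither deviates, then on questions $(x,y)$,
$$\prod_{h\le\ell+1}\sigma_h=F_{1,k}(c(x),W_k)\,\chi_\theta(c(x))\cdot F_{2,k}(c(y),W_k)\,\chi_\theta(c(y)). \tag{4}$$

Fix $x$ and let $y$ be uniform. Then $\sigma_1,\dots,\sigma_\ell$ are uniform and independent of $c(y)$. By (4), $\sigma$ has density $1\pm\widehat F_{2,k}\prod_h\sigma_h$ with respect to the uniform law. Hence $|\mathbb E_yg_k^\Pi(x,y)|\le\eta|\widehat F_{2,k}|$. In the same way, $|\mathbb E_xg_k^\Pi(x,y)|\le\eta|\widehat F_{1,k}|$.

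In an episode with a deviation, both averages are at most $\eta$ in absolute value. Over all episodes, their squares therefore sum to at most $2\eta^2N_\tau$. Lemma E.1 now gives
$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le C\big(K\lambda^3+\lambda^2(B+UH)\big)\le Cc_0^2 .$$
For small $c_0$, Pinsker's inequality yields $P(\mathcal E)\ge0.8$. Thus $\mathbb E_P\tau\ge0.8K$.

**Step 7: The regret in $\mathcal Q_\theta$.** Let $I_k$ indicate that episode $k$ is not a test and that $\prod_h\sigma_h=-1$.

Under $Q$, condition on $\mathcal F_{k-1}$ and $W_k$. The probability that the episode is not a test and the right side of (4) equals $-1$ is $(1-\widehat F_{1,k}\widehat F_{2,k})/4$. On that event, $I_k=1$ or $D_k=1$. Hence
$$\mathbb E_Q\big[I_k+N_k-N_{k-1}\,\big|\,\mathcal F_{k-1}\big]\ge\tfrac14 .$$
The integrand is nonnegative and $1+g_k\ge1/2$, so under $P$ this conditional expectation is at least $1/8$. Summing up to $\tau$ gives
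$$\mathbb E_P\sum_{k\le\tau}I_k\ge\frac K{10}-(U+3)\ge\frac K{20},$$
provided $c_0$ is small and $K\ge K_0$.

By (L), given the past and all observations of a non-test episode, the lock branch has posterior probability at least $\lambda/e$. If $I_k=1$, that lock ends with $z=-1$. The expected regret in $\mathcal Q_\theta$ is therefore at least $\lambda K/(20e)>R$, a contradiction. ∎

## E Detecting Weak Correlations with Few Bits

The following lemma adapts the argument of Hadar et al. (2019). The correlation may depend on the transcript, at the price of a third-order error term.

**Lemma E.1.** *Under $Q$, let $X_1,\dots,X_K,Y_1,\dots,Y_K,\Xi$ be independent, with each $X_k$ and $Y_k$ uniform on a finite set. Let $M$ be a function of $(X,Y,\Xi)$ that, for each $\Xi$, takes at most $e^L$ values and has rectangles as level sets. Put $\Pi=(\Xi,M)$.*

*Let $g_k=g_k^\Pi(X_k,Y_k)$ be $Q$-martingale differences, where $|g_k^\Pi(x,y)|\le\eta\le1/2$ for all $x,y$. Let $P=\prod_k(1+g_k)\cdot Q$. Define $u_k=\mathbb E_yg_k^\Pi(X_k,y)$ and $v_k=\mathbb E_xg_k^\Pi(x,Y_k)$, with uniform averages. Then*
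$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le\sum_k\mathbb E_P\big[u_k^2+v_k^2\big]+4\eta^2L+CK\eta^3 .$$

*Proof.* Expectations, entropies and mutual informations are under $P$ unless marked otherwise. The martingale property gives
$$\mathbb E[g_k|\mathcal F_{k-1}]=\mathbb E_Q[g_k^2|\mathcal F_{k-1}]=\mathbb E[g_k^2|\mathcal F_{k-1}]+\mathcal O(\eta^3).$$
Expanding $\log(1+g_k)$, we obtain
$$\mathrm{KL}(P\|Q)=\tfrac12\sum_k\mathbb Eg_k^2+\mathcal O(K\eta^3). \tag{5}$$

Under $Q$, $X$ and $Y$ are independent given $\Pi$. With $Z_k=(\Pi,X_{<k},Y_{>k})$, the chain rule gives
$$\mathrm{KL}(P\|Q)-\mathrm{KL}(P_\Pi\|Q_\Pi)\ge I(X;Y|\Pi)\ge\sum_kI(X_k;Y_k|Z_k). \tag{6}$$

Given $\Pi$, the law of $(X,Y)$ is proportional to $\prod_j(1+g_j^\Pi(x_j,y_j))$ on a rectangle. Fix $Z_k$ and sum out $X_{>k}$ and $Y_{<k}$. The two sums separate. So $(X_k,Y_k)$ has a law $\nu$ proportional to $(1+g(x,y))\,a(x)\,b(y)$, where $g=g_k^\Pi$ and $a,b$ are probability vectors.

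Let $g'(x)$, $g''(y)$ and $\bar g$ be the averages of $g$ under $b$, $a$ and $a\otimes b$, respectively. The density of $\nu$ with respect to the product of its marginals is
$$\frac{(1+g)(1+\bar g)}{(1+g')(1+g'')}=1+(g-g'-g''+\bar g)+\mathcal O(\eta^2).$$
Since $t\log t-t+1=\frac12(t-1)^2+\mathcal O(|t-1|^3)$, the mutual information of $\nu$ is
$$\tfrac12\mathbb E_{a\otimes b}(g-g'-g''+\bar g)^2+\mathcal O(\eta^3)=\tfrac12\mathbb E_{a\otimes b}\big[g^2-g'^2-g''^2+\bar g^2\big]+\mathcal O(\eta^3).$$

Replacing $a\otimes b$ by $\nu$, $g'$ by $\mathbb E_\nu[g|x]$ and $g''$ by $\mathbb E_\nu[g|y]$ changes this by $\mathcal O(\eta^3)$. Drop the nonnegative term $\bar g^2$ and combine with (5) and (6). The terms $\mathbb Eg_k^2$ cancel, leaving
$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le\tfrac12\sum_k\mathbb E\Big[\mathbb E[g_k|Z_k,X_k]^2+\mathbb E[g_k|Z_k,Y_k]^2\Big]+\mathcal O(K\eta^3). \tag{7}$$

By Jensen's inequality, we may enlarge the first conditioning to $(\Pi,X,Y_{>k})$. Pinsker's inequality then gives
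$$\mathbb E\big[\mathbb E[g_k|Z_k,X_k]^2\big]\le2\,\mathbb Eu_k^2+4\eta^2\,\mathbb E\,\mathrm{KL}\big(P_{Y_k|\Pi,X,Y_{>k}}\,\big\|\,\mathrm{Unif}\big).$$
Let $\mathcal Y$ be the range of $Y$, and let $\mathrm{Ent}$ denote Shannon entropy. The divergences on the right sum to
$$\log|\mathcal Y|-\mathrm{Ent}(Y|\Pi,X)\le\log|\mathcal Y|-\mathrm{Ent}(Y|\Xi,X)+L\le\mathrm{KL}(P\|Q)+L\le CK\eta^2+L .$$
The second term in (7) is bounded in the same way, by conditioning on $(\Pi,Y,X_{<k})$. Substituting both bounds into (7) proves the lemma. ∎
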